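# Branch quasi-greedy bases in Banach spaces without quasi-greedy bases

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that choosing a branch in weak thresholding enlarges the class of Banach spaces in which thresholding can converge. Let $Z$ be $c_0$ or $\ell_p$, where $1\le p<\infty$ and $p\ne2$. We construct a subspace $X\subset Z$ with a bounded Markushevich basis which admits a convergent and uniformly bounded branch greedy algorithm for every weakness parameter $\tau<1$. Nevertheless, $X$ is not isomorphic to a complemented subspace of any space with a quasi-greedy Markushevich basis. These spaces fail the approximation property, so their bases are not Schauder bases. The subspace of $c_0$ fails the approximation property of order $s$ for every $s>2/3$, which is best possible. We also prove that if every vector has some weakly greedy expansion with bounded partial sums with respect to a bounded Markushevich basis, then a single branch greedy algorithm, possibly with a smaller weakness parameter, is both uniformly bounded and convergent.

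*Keywords:* Greedy approximation; Weak thresholding; Branch quasi-greedy basis; Approximation property

## Contents

1. Introduction
2. A branch greedy algorithm
3. Convergence
4. Quasi-greedy systems and traces
5. Branch quasi-greedy systems on trees
6. Subspaces of $\ell_p$ and $c_0$

## 1. Introduction

Let $X$ be a real Banach space. Throughout, a *basis* of $X$ means a bounded Markushevich basis. This is a biorthogonal system $(e_i,e_i^*)$ in which both sequences are bounded, $(e_i)$ spans a dense subspace, and $(e_i^*)$ separates points. We write $x_i=e_i^*(x)$ and $\{|x|>\lambda\}=\{i:|x_i|>\lambda\}$. For finite $A$ and $\lambda>0$ put
$$P_Ax=\sum_{i\in A}x_ie_i,\qquad T_\lambda x=P_{\{|x|>\lambda\}}x.$$
Following Konyagin and Temlyakov [10], the basis is *quasi-greedy* (QG) if $\|T_\lambda x\|\le K\|x\|$ for some $K$ and all $x,\lambda$. By a theorem of Wojtaszczyk [14], this holds precisely when every expansion converges once its terms are arranged by decreasing modulus of the coefficients.

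In *weak thresholding* with parameter $0<\tau<1$, one may select at each step any coefficient whose modulus is at least $\tau$ times the largest remaining modulus. For a QG basis all such selections converge [11]. Gogyan [8] found a rule of selection which converges for the Haar basis of $L_1[0,1]$, a basis which is not QG. A multivariate version appears in [3]. Dilworth, Kutzarova, Schlumprecht and Wojtaszczyk [6] axiomatized such rules as *branch greedy algorithms*. They called a basis *branch quasi-greedy* (BQG) if one of these algorithms has uniformly bounded approximants.

How much is gained by choosing the branch? For the stronger greedy-type properties, nothing is gained. Branch greedy bases are greedy and branch almost greedy bases are almost greedy [6], and Berasategui and Lassalle [1] proved that branch semi-greedy bases are almost greedy as well. Gogyan's theorem separates BQG bases from QG bases, but it does not separate the underlying spaces. Indeed, Dilworth, Kalton and Kutzarova [4] showed that every space with a Schauder basis and a complemented copy of $\ell_1$ has a QG basis, and $L_1[0,1]$ is such a space.

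Our main result, Theorem 6.4, separates the spaces. *Each of $c_0$ and $\ell_p$ ($1\le p<\infty$, $p\ne2$) contains a subspace with a basis that is BQG for every $\tau<1$, and this subspace does not embed complementably into any space with a QG basis.* Thus there are uniformly convex spaces in which ordinary thresholding diverges for some vector whichever basis is used, while arbitrarily little weakness gives convergence for all vectors with respect to a suitable basis.

Sections 2 and 3 provide the algorithm. It was shown in [6] that boundedness and convergence of a given branch greedy algorithm are not equivalent in general, although they are equivalent under an additional hypothesis on the algorithm. We prove that the corresponding existence statements are always equivalent (Theorem 3.2). In fact, it is enough that each vector separately have a branch with bounded partial sums. That branch, and its weakness parameter, may be chosen with full knowledge of the vector.

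Section 4 contains the invariant which distinguishes the spaces. For $0<s\le1$, a space $X$ has the *approximation property of order $s$*, denoted $AP_s$ (see [12]), if the conditions
$$\sum_k(\|f_k\|\,\|y_k\|)^s<\infty,\qquad \sum_kf_k(x)y_k=0\quad(x\in X),$$
where $f_k\in X^*$ and $y_k\in X$, imply that $\sum_kf_k(y_k)=0$. The usual approximation property is $AP_1$, and Grothendieck [9] proved that every Banach space has $AP_{2/3}$. We check that a QG basis forces $AP_s$ for all $s<1$.

Sections 5 and 6 contain the construction. The failure of $AP_s$ is obtained by Enflo's method of telescoping averaged traces [7], as developed by Davie [2] and Szankowski [13]. We follow Szankowski in using a tree with mixed norms over transversal partitions. The additional ingredient is a choice of norms for which, at any threshold, the edges of the tree that are costly to cut form a matching. Weak thresholding has enough freedom to keep matched coefficients of nearly equal modulus together. Our subspace of $c_0$ fails $AP_s$ for every $s>2/3$, so a BQG basis implies nothing on this scale beyond Grothendieck's theorem.

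## 2. A branch greedy algorithm

The coefficients of every $x\in X$ tend to zero. Put $\|x\|_\infty=\max_i|x_i|$ and $c=\sup_i\|e_i\|\,\|e_i^*\|$. A *$\tau$-greedy ordering* of $x$ is an enumeration $(i_k)$ of $\operatorname{supp}x$ such that
$$|x_{i_k}|\ge\tau\max_{l\ge k}|x_{i_l}|\quad\text{for all }k.$$
Its *partial sums* are the vectors $\sum_{k\le n}x_{i_k}e_{i_k}$.

As in [6, Section 2], a *branch greedy algorithm with weakness parameter $\tau$* is given by a map $\mathcal G:X\setminus\{0\}\to\mathbb N$ with the following properties, where $\mathcal A^\tau(x)=\{i:|x_i|\ge\tau\|x\|_\infty\}$:

(a) $\mathcal G(x)\in\mathcal A^\tau(x)$;

(b) $\mathcal G$ is invariant under multiplication by nonzero scalars;

(c) $\mathcal G(x)$ depends only on the set $\mathcal A^\tau(x)$ and the coefficients of $x$ on it.

The algorithm removes the term with index $\mathcal G(x)$ and then repeats this step on the residual. This produces a $\tau$-greedy ordering, whose partial sums we denote by $\mathcal G_n(x)$. The algorithm is *convergent* if $\mathcal G_n(x)\to x$ for every $x$. It is *uniformly bounded* if $\|\mathcal G_n(x)\|\le K\|x\|$ for some $K$ and all $n,x$. The basis is $BQG(\tau)$ if it admits a uniformly bounded algorithm with parameter $\tau$.

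The following two properties do not refer to an algorithm.

**Definition 2.1.** Let $0<\tau<1$.

The basis has property $C(\tau)$ with constant $K$ if for all $x\in X$ and $\lambda>0$ there is a set $A$ with
$$\{|x|>\lambda\}\subset A\subset\{|x|>\tau\lambda\},\qquad \|P_Ax\|\le K\|x\|.$$
We call $A$ a *cut* of $x$ at level $\lambda$.

It has property $R(\tau)$ with constant $K$ if, whenever $z$ is finitely supported and $|z_i|\ge\tau^2\|z\|_\infty$ on $\operatorname{supp}z$, some enumeration of $\operatorname{supp}z$ has all partial sums of norm at most $K\|z\|$.

Cutting the successive residuals one after another could lose a factor $K$ each time, and an algorithm cannot remember the original vector. The following rule avoids this loss by minimizing the norm of a band of intermediate coefficients.

Fix $\tau$ and an enumeration of the finite subsets of $\mathbb N$. For finitely supported $z$ define recursively
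$$\mu(0)=0,\qquad \mu(z)=\max\Big\{\|z\|,\ \min_{i\in\operatorname{supp}z}\mu(z-z_ie_i)\Big\}.$$
Thus $\mu(z)$ is the best bound for the norms of all the remainders when the terms of $z$ are removed one at a time.

Let $x\ne0$, let $M=\|x\|_\infty$, and let $i_0$ be the least index with $|x_{i_0}|=M$. A *band* of $x$ is a set $S$ with
$$\{\tau^3M<|x|\le\tau^2M\}\subset S\subset\{\tau^4M<|x|\le\tau M\}.$$
Let $S(x)$ be the first band which minimizes $\|P_Sx\|$, and put
$$E(x)=\{|x|>\tau^2M\}\setminus S(x),\qquad z(x)=P_{E(x)\setminus\{i_0\}}x,\qquad x^+=x-P_{E(x)}x.$$
Note that $i_0\in E(x)$ and $\|x^+\|_\infty\le\tau M$. If $z(x)=0$, set $\mathcal G(x)=i_0$. Otherwise let $\mathcal G(x)$ be the least $i\in\operatorname{supp}z(x)$ which minimizes $\mu(z(x)-x_ie_i)$.

**Lemma 2.2.** *The map $\mathcal G$ defines a branch greedy algorithm with weakness parameter $\tau^4$. Started at $x$, it reaches the residual $x^+$ after $|E(x)|$ steps. Every earlier residual has the form $x^++x_{i_0}e_{i_0}+z'$ with $\|z'\|\le\mu(z(x))$.*

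**Proof.** Conditions (a)–(c) are clear from the definition. Suppose that $i=\mathcal G(x)\ne i_0$, and let $x'=x-x_ie_i$. Then $M$ and $i_0$ are the same for $x'$ as for $x$. Since $|x_i|>\tau^2M$, the bands of $x'$ are exactly the bands of $x$ which omit $i$. One of them is $S(x)$, so $S(x')=S(x)$. Consequently
$$E(x')=E(x)\setminus\{i\},\qquad (x')^+=x^+,\qquad \mu(z(x'))\le\mu(z(x)).$$
The assertions follow by induction on $|E(x)|$. $\square$

## 3. Convergence

**Theorem 3.1.** *If a basis has properties $C(\tau)$ and $R(\tau)$, then the algorithm of Lemma 2.2 is uniformly bounded and convergent.*

**Proof.** Let $K$ be a constant for both properties. Let $r\ne0$ and $M=\|r\|_\infty$. We claim that for every $u\in X$,
$$u-T_{\tau M}u=r-T_{\tau M}r\quad\Longrightarrow\quad\|r^+\|\le(1+K+4K^2)\|u\|.\tag{1}$$

Let $A_1$ and $A_2$ be cuts of $u$ at levels $\tau M$ and $\tau^3M$. Then $A_1\subset A_2$, the set $S_0=A_2\setminus A_1$ is a band of $r$, and
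$$\|P_{S_0}r\|=\|P_{A_2}u-P_{A_1}u\|\le2K\|u\|.$$
By minimality of $S(r)$, the vector $w=P_{S(r)}r-P_{S_0}r$ has norm at most $4K\|u\|$.

Both bands contain $\{\tau^3M<|r|\le\tau^2M\}$, so $w$ has no coefficient with modulus in $(\tau^3M,\tau^2M]$. Hence $w$ has only one possible cut at level $\tau^2M$. Writing $U=\{\tau^2M<|r|\le\tau M\}$, we obtain $\|P_Uw\|\le4K^2\|u\|$. Finally,
$$r^+=r-T_{\tau^2M}r+P_{S(r)\cap U}r,\qquad u-P_{A_1}u=r-T_{\tau^2M}r+P_{S_0\cap U}r.$$
Thus $r^+=u-P_{A_1}u+P_Uw$, which proves (1).

Now fix $x\ne0$. Put $r_0=x$, $r_{k+1}=r_k^+$ and $M_k=\|r_k\|_\infty$, stopping if a residual vanishes. For $k\geq1$, every coefficient removed in passing from $x$ to $r_k$ has modulus greater than $\tau^2M_{k-1}\ge\tau M_k$. Therefore (1) applies with $r=r_k$ and $u=x$, and
$$\sup_k\|r_k\|\le(1+K+4K^2)\|x\|.$$

Suppose that the process does not stop, so that $M_k\to0$. Let $y$ be finitely supported and put $u=x-y$. For large $k$, every nonzero coefficient of $x$ or of $u$ on $\operatorname{supp}y$ has modulus greater than $\tau M_k$. Then (1) applies to $r_k$ and $u$, so
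$$\limsup_k\|r_k\|\le(1+K+4K^2)\|x-y\|.$$
Since $y$ is arbitrary, $r_k\to0$.

It remains to consider the residuals between $r_k$ and $r_{k+1}$. Property $R(\tau)$ applies to $z(r_k)$ and gives
$$\mu(z(r_k))\le(K+1)\|z(r_k)\|\le(K+1)\big((1+c)\|r_k\|+\|r_{k+1}\|\big).$$
By Lemma 2.2, these residuals have norm at most a fixed multiple of $\|r_k\|+\|r_{k+1}\|$. Both conclusions follow. $\square$

The proof of the next theorem uses a gliding hump, as do those of [14, Theorem 1] and [6, Theorem 3.7].

**Theorem 3.2.** *For a basis of $X$ the following are equivalent.*

(i) *Every $x$ has, for some $\tau=\tau(x)>0$, a $\tau$-greedy ordering whose partial sums converge to $x$.*

(ii) *Every $x$ has, for some $\tau=\tau(x)>0$, a $\tau$-greedy ordering with bounded partial sums.*

(iii) *The basis has properties $C(\tau)$ and $R(\tau)$ for some $\tau$.*

(iv) *Some branch greedy algorithm is both uniformly bounded and convergent.*

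(v) *The basis is $BQG(\tau)$ for some $\tau$.*

*If* (ii) *holds with the same $\tau<1$ for all $x$, then* (iv) *holds with weakness parameter $\tau^4$.*

**Proof.** Theorem 3.1 gives (iii) $\Rightarrow$ (iv). Clearly (iv) implies (i) and (v), and each of these implies (ii).

Assume (ii). Put $\tau_k=1/(k+1)$, or $\tau_k=\tau$ if a common parameter $\tau$ is given. We claim that there are $k,K,N$ such that every vector $y$ with finite support in $(N,\infty)$ has a $\tau_k$-greedy ordering with partial sums bounded by $K\|y\|$.

If not, we can choose vectors $y_1,y_2,\dots$ with successive finite supports such that:

- $\|y_k\|\le2^{-k}$;
- for $k\geq2$, $\|y_k\|_\infty$ is less than $\tau_k$ times the least nonzero modulus of a coefficient of $y_1+\dots+y_{k-1}$;
- every $\tau_k$-greedy ordering of $y_k$ has a partial sum of norm greater than $k$.

Indeed, we first prescribe $\|y_k\|$ small enough for the first two conditions, and then use the failure of the claim with $K=k/\|y_k\|$. Let $x=\sum_k y_k$ and take the ordering supplied by (ii). For large $k$ we have $\tau_k\le\tau(x)$. The ordering then begins with the support of $y_1+\dots+y_{k-1}$ and continues with a $\tau_k$-greedy ordering of $y_k$. So it has a partial sum of norm greater than $k-1$. This contradiction proves the claim.

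Write $\tau$ for the parameter in the claim, and let $y$ be any finitely supported vector. Order $y-P_{[1,N]}y$ as in the claim. Insert the indices in $[1,N]$ as follows: at each step, if such an index carries a largest remaining coefficient, select it; otherwise select the next index of the given ordering. The result is a $\tau$-greedy ordering of $y$ with partial sums bounded by $K'\|y\|$, where $K'=K(1+Nc)+Nc$. In particular, $R(\tau)$ holds.

Finally, let $x\ne0$, $\lambda>0$ and $F=\{|x|>\tau\lambda/2\}$. By density there is a finitely supported $y$ which agrees with $x$ on $F$, satisfies $|y_i|\le\tau\lambda$ off $F$, and has $\|y\|\le2\|x\|$. Let $A$ be the shortest initial segment of the above ordering of $y$ which contains $\{|x|>\lambda\}$. Each $i\in A$ is selected while a coefficient of modulus greater than $\lambda$ remains, so $|y_i|>\tau\lambda$. Hence $A\subset\{|x|>\tau\lambda\}$ and
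$$\|P_Ax\|=\|P_Ay\|\le2K'\|x\|.$$
Thus $C(\tau)$ holds. $\square$

## 4. Quasi-greedy systems and traces

In this section $Y$ is a space with a QG basis, with constant $K$. For finite $A$ let
$$\Phi(A)=\max\Big\{\Big\|\sum_{i\in A}a_ie_i\Big\|:|a_i|\le1\Big\}.$$
The function $\Phi$ is monotone and subadditive. The following facts are standard (see [5, Section 2] and [14]), and we include the short proof.

**Lemma 4.1.** *For all $y\in Y$ and $\lambda>0$,*
$$\lambda\Phi(\{|y|>\lambda\})\le4K^2\|y\|.$$
*Moreover, $T_\lambda y\to y$ and $\lambda\Phi(\{|y|>\lambda\})\to0$ as $\lambda\to0$.*

**Proof.** Let $A=\{|y|>\lambda\}$. The vector
$$v=\sum_{i\in A}\operatorname{sgn}(y_i)e_i=\int_\lambda^\infty(T_\lambda y-T_ty)\,\frac{dt}{t^2}$$
has norm at most $2K\|y\|/\lambda$. For $E\subset A$ and $\varepsilon>0$ we have $(1+\varepsilon)P_Ev=T_1(v+\varepsilon P_Ev)$, and so $\|P_Ev\|\le K\|v\|$. By convexity, $\Phi(A)\le2K\|v\|$. This proves the inequality.

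If $z$ is finitely supported, then $y-T_\lambda y=(y-z)-T_\lambda(y-z)$ for small $\lambda$. Also $\{|y|>\lambda\}\subset\operatorname{supp}z\cup\{|y-z|>\lambda\}$. Taking $z$ close to $y$ gives both limits. $\square$

The dyadic splitting in the next proof is the one behind the logarithmic bound for coordinate projections in [4].

**Proposition 4.2.** *Let $y_k\in Y$ and $f_k\in Y^*$ satisfy $\|y_k\|\le1$ and $\sum_k\|f_k\|\log(k+1)<\infty$. If $\sum_kf_k(y)y_k=0$ for all $y\in Y$, then $\sum_kf_k(y_k)=0$.*

**Proof.** For $\lambda>0$, let $A_\lambda=\bigcup_k\{|y_k|>\lambda k^2\}$. This set is finite because $(e_i^*)$ is bounded. We have
$$\lambda\Phi(A_\lambda)\le\sum_kk^{-2}\cdot\lambda k^2\,\Phi(\{|y_k|>\lambda k^2\}).$$
By Lemma 4.1 and dominated convergence, $\lambda\Phi(A_\lambda)$ is at most $8K^2$ and tends to zero as $\lambda\to0$.

Fix $k$ and put $w=y_k-T_{\lambda k^2}y_k$. Then $P_{A_\lambda}y_k-y_k=P_{A_\lambda}w-w$ and $\|w\|_\infty\le\lambda k^2$. The part of $P_{A_\lambda}w$ on which $|w|\le\lambda$ has norm at most $\lambda\Phi(A_\lambda)$. The part on which $2^l\lambda<|w|\le2^{l+1}\lambda$ has norm at most
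$$2^{l+1}\lambda\,\Phi(\{|w|>2^l\lambda\})\le8K^2\|w\|.$$
Summing over $0\le l<\lceil2\log_2k\rceil$, we get
$$\|P_{A_\lambda}y_k-y_k\|\le\lambda\Phi(A_\lambda)+\big(1+8K^2\lceil2\log_2k\rceil\big)\|y_k-T_{\lambda k^2}y_k\|.$$
The right-hand side tends to zero as $\lambda\to0$, and it is $O(\log(k+1))$ uniformly in $\lambda$. By dominated convergence,
$$\sum_kf_k(y_k)=\lim_{\lambda\to0}\sum_kf_k(P_{A_\lambda}y_k)=\lim_{\lambda\to0}\sum_{i\in A_\lambda}e_i^*\Big(\sum_kf_k(e_i)y_k\Big)=0.\qquad\square$$

**Corollary 4.3.** *Every complemented subspace of $Y$ has $AP_s$ for all $s<1$.*

**Proof.** Let $(f_k)$ and $(y_k)$ be as in the definition of $AP_s$ for the subspace. Discard the zero terms, normalize the $y_k$, and arrange $\|f_k\|$ in decreasing order. Then $\|f_k\|=O(k^{-1/s})$. Compose the $f_k$ with a projection of $Y$ onto the subspace and apply Proposition 4.2. $\square$

## 5. Branch quasi-greedy systems on trees

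Fix an alphabet $D$ with $b\ge2$ letters. Let $V_n=D^n$ and $V=\bigcup_{n\ge0}V_n$. We regard $V$ as a tree with edges $\{j,jd\}$, where $j\in V$ and $d\in D$.

A *colour* is a triple $\kappa=(\pi,d,\sigma)\in\mathbb Z_2\times D\times\{\pm1\}$, so there are $4b$ colours. Let $\mathcal C_n$ be the set of colours with $\pi\equiv n\pmod 2$. For $j\in V_n$, the edge $\{j,jd\}$ carries the two colours $(n\bmod2,d,\pm1)$. Distinct edges with a common vertex have no colour in common.

For a function $x$ on $V$ and $\kappa=(\pi,d,\sigma)\in\mathcal C_n$, define
$$\Delta_{\kappa,n}x(j)=x_{jd}+\sigma x_j\qquad(j\in V_n).$$
For $a\in\mathbb R^{V_n}$, let $a^{[d]}\in\mathbb R^{V_{n+1}}$ equal $a_j$ at $jd$ and vanish elsewhere. A norm $N$ is a *lattice norm* if $|a|\le|a'|$ implies $N(a)\le N(a')$. The constants in $\lesssim$ and $\approx$ are independent of $n$ and of the vectors and sets involved.

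**Definition 5.1.** Suppose that for each $n\geq0$ we are given lattice norms $N_{0,n}$ and $N_{\kappa,n}$ on $\mathbb R^{V_n}$, where $\kappa$ ranges over all the colours. Suppose also that for each $\kappa$ the set $V_n$ is partitioned into sets called *$\kappa$-lines*, whose cardinalities are powers of two. This family is *admissible with exponent $\delta>0$* if there are numbers $\alpha_n,\beta_n>0$, with $\alpha_{n+1}\lesssim\alpha_n$, such that the following hold.

(N1) $\|a\|_\infty\le N_{0,n}(a)$, and the coordinate unit vectors are uniformly bounded in all the norms.

(N2) $N_{\kappa,n+1}(a^{[d]})\approx N_{\kappa,n}(a)$. If $L$ is a $\kappa$-line, then $\{jd:j\in L\}$ is contained in a $\kappa$-line.

(N3) If $\kappa\ne\kappa'$, then every $B\subset V_n$ has a partition $B=B'\cup B''$ with
$$N_{\kappa,n}(1_{B'})+N_{\kappa',n}(1_{B''})\lesssim N_{0,n}(1_B).$$

(N4) For every $\kappa$-line $L\subset V_n$ and every $a\in\mathbb R^{V_n}$,
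$$N_{0,n}(1_L)+\max_{\kappa'\ne\kappa}N_{\kappa',n}(1_L)\lesssim\alpha_n,\qquad \sum_{j\in L}|a_j|\lesssim\beta_nN_{\kappa,n}(a),\qquad \alpha_n\beta_n\lesssim b^{-\delta n}|L|.$$

Fix an admissible family and $1\le p\le\infty$. For a finitely supported function $x$ on $V$, put
$$\|x\|=\Big(\sum_{n\geq0}\Big[N_{0,n}(x|_{V_n})^p+\sum_{\kappa\in\mathcal C_n}N_{\kappa,n}(\Delta_{\kappa,n}x)^p\Big]\Big)^{1/p},\tag{2}$$
with a supremum when $p=\infty$. Let $X$ be the completion.

Formula (2) embeds $X$ isometrically into the $\ell_p$-sum of the finite-dimensional spaces that occur in it, or into their $c_0$-sum when $p=\infty$. Every component is determined by finitely many values of $x$. Hence the elements of $X$ are functions on $V$, and (2) holds for all of them. By (N1), the unit vectors $(e_j)_{j\in V}$, in any enumeration, form a basis of $X$.

**Lemma 5.2.** *For every finite $B\subset V$ there are sets $U_\kappa\subset B$, and a family $\mathcal M$ of pairwise disjoint edges contained in $B$, with the following properties.*

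(i) *$N_{\kappa,n}(1_{U_\kappa\cap V_n})\lesssim N_{0,n}(1_{B\cap V_n})$ for all $\kappa$ and $n$.*

(ii) *If an edge contained in $B$ is not in $\mathcal M$, and $\kappa$ is one of its colours, then the edge meets $U_\kappa$.*

**Proof.** For each $n$ and each unordered pair of distinct colours, split $B\cap V_n$ by (N3). Let $U_\kappa$ be the union of all the parts assigned to $\kappa$. Then (i) holds. Every vertex of $B$ lies in $U_\kappa\cup U_{\kappa'}$ whenever $\kappa\ne\kappa'$, so it lies outside $U_\kappa$ for at most one $\kappa$.

Put an edge contained in $B$ into $\mathcal M$ if it is disjoint from $U_\kappa$ for one of its two colours $\kappa$. Then (ii) holds. A vertex common to two edges of $\mathcal M$ would lie outside $U_\kappa$ for two different colours, which is impossible. $\square$

**Lemma 5.3.** *Let $0<\tau<1$, $\lambda>0$ and $x\in X$. Let $B$ be a finite set on which $|x|\ge\lambda$, and let $\mathcal M$ be as in Lemma 5.2. Suppose that $A$ is finite and that every edge $\{u,v\}$ with $u\in A$ and $v\notin A$ satisfies one of the following conditions:*

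(a) *$|x_v|\le\tau|x_u|$;*

(b) *$\{u,v\}\subset B$, $\{u,v\}\notin\mathcal M$, and $|x_u|\le\tau^{-3}\lambda$.*

*Then $\|P_Ax\|\lesssim\big((1-\tau)^{-1}+\tau^{-3}\big)\|x\|$.*

**Proof.** The projection $P_A$ does not increase the terms $N_{0,n}$ in (2). Let $\kappa=(\pi,d,\sigma)\in\mathcal C_n$ and $j\in V_n$. We claim that
$$|\Delta_{\kappa,n}P_Ax(j)|\le\frac{|\Delta_{\kappa,n}x(j)|}{1-\tau}+\frac{\lambda}{\tau^3}\big(1_{U_\kappa}(j)+1_{U_\kappa}(jd)\big).$$
This is clear if both ends of $\{j,jd\}$ lie in $A$, or if neither does. Otherwise the left-hand side is $|x_u|$, where $u$ is the end in $A$. In case (a) it is bounded by the first term. In case (b) it is bounded by the second, by Lemma 5.2(ii).

By (N2) and Lemma 5.2(i), the second term, as a function of $j$, has $N_{\kappa,n}$-norm at most a constant times
$$\tau^{-3}\lambda\big(N_{0,n}(1_{B\cap V_n})+N_{0,n+1}(1_{B\cap V_{n+1}})\big)\le\tau^{-3}\big(N_{0,n}(x|_{V_n})+N_{0,n+1}(x|_{V_{n+1}})\big).$$
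Substituting in (2) finishes the proof. $\square$

**Proposition 5.4.** *For every weakness parameter in $(0,1)$, the basis of $X$ admits a uniformly bounded and convergent branch greedy algorithm.*

**Proof.** By Theorem 3.1, it suffices to verify $C(\tau)$ and $R(\tau)$ for every $0<\tau<1$.

By homogeneity, we need only find a cut of $x$ at level $1$. Let $B=\{|x|>\tau^2\}$, with its matching $\mathcal M$, and put
$$A=\{|x|>1\}\cup\big\{v:\ |x_v|>\tau,\ \{u,v\}\in\mathcal M\text{ for some }u\text{ with }|x_u|>1\big\}.$$
We check the hypothesis of Lemma 5.3 with $\lambda=\tau^2$. Let $\{u,v\}$ be an edge with $u\in A$ and $v\notin A$, so that $|x_u|>\tau$ and $|x_v|\le1$.

If $v\notin B$, or if $|x_u|>1/\tau$, then (a) holds. Suppose that $\{u,v\}\in\mathcal M$. The only partner of $u$ is then $v$, and $|x_v|\le1$, so $u\in A$ forces $|x_u|>1$. Since $v\notin A$, it follows that $|x_v|\le\tau$, and again (a) holds. In the remaining case (b) holds. This proves $C(\tau)$.

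Now let $z\neq0$ be as in the definition of $R(\tau)$. Take $B=\operatorname{supp}z$ and $\lambda=\tau^2\|z\|_\infty$. Enumerate $B$ so that the two ends of each edge of $\mathcal M$ are consecutive. If an initial segment $A$ splits no edge of $\mathcal M$, then Lemma 5.3 applies: (a) holds when $v\notin B$, and (b) holds when $v\in B$. Any other initial segment differs from such a segment by one index, which contributes at most $c\|z\|$. This proves $R(\tau)$. $\square$

**Proposition 5.5.** *The space $X$ fails $AP_s$ whenever $1/(1+\delta)<s\le1$.*

**Proof.** Write $f\otimes y$ for the operator $x\mapsto f(x)y$, and let $\Pi_n=P_{V_n}$. For each edge,
$$\sum_{\sigma=\pm1}(e_{jd}^*+\sigma e_j^*)\otimes(e_{jd}-\sigma e_j)=2\big(e_{jd}^*\otimes e_{jd}-e_j^*\otimes e_j\big).\tag{3}$$
Let $\kappa=(\pi,d,\sigma)\in\mathcal C_n$, let $L\subset V_n$ be a $\kappa$-line, and let $w\in\{\pm1\}^L$ range over the $|L|$ rows of a Walsh matrix. Put
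$$f_{\kappa,L,w}=\sum_{j\in L}w_j(e_{jd}^*+\sigma e_j^*),\qquad y_{\kappa,L,w}=\sum_{j\in L}w_j(e_{jd}-\sigma e_j).$$
Summing (3) over $j\in V_n$ and $d\in D$, and using the orthogonality of the Walsh matrices, we obtain
$$b^{-n-1}\Pi_{n+1}-b^{-n}\Pi_n=\sum_{\kappa\in\mathcal C_n}\sum_L\sum_w\frac{f_{\kappa,L,w}\otimes y_{\kappa,L,w}}{2b^{n+1}|L|}.\tag{4}$$

Consider one term, and abbreviate its factors to $f$ and $y$. Since $f(x)=\sum_{j\in L}w_j\Delta_{\kappa,n}x(j)$, condition (N4) gives $\|f\|\lesssim\beta_n$. Also $\Delta_{\kappa,n}y=0$, and in particular $f(y)=0$. The other components of $y$ in (2) which can be nonzero are as follows.

- The restrictions of $y$ to $V_n$ and $V_{n+1}$ have moduli $1_L$ and $1_L^{[d]}$.
- For $\kappa'\in\mathcal C_n\setminus\{\kappa\}$, we have $|\Delta_{\kappa',n}y|\le2\cdot1_L$.
- For $\kappa'\in\mathcal C_{n+1}$, we have $|\Delta_{\kappa',n+1}y|=1_L^{[d]}$.
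- For $n\geq1$ and $\kappa'=(\pi',d',\sigma')\in\mathcal C_{n-1}$, we have $|(\Delta_{\kappa',n-1}y)^{[d']}|\le1_L$.

In the last two cases $\kappa'\ne\kappa$ by parity. Hence (N2) and (N4) give $\|y\|\lesssim\alpha_n$.

The right-hand side of (4) therefore consists of $2b^{n+1}$ rank-one terms, each of trace zero and of norm $O(b^{-(1+\delta)n})$. Take all these terms, for all $n\ge0$, together with $\Pi_0=e_\emptyset^*\otimes e_\emptyset$. Their norms are $s$-summable because $s(1+\delta)>1$, and their traces add up to $1$. Their sum is the operator-norm limit of $b^{-n}\Pi_n$. This limit vanishes on finitely supported vectors, so it is zero. Thus $AP_s$ fails. $\square$

## 6. Subspaces of $\ell_p$ and $c_0$

It remains to construct admissible families. We omit the subscript $n$ from the norms.

For $\ell_p$, take $D=\{0,1\}$ and number the eight colours $1,\dots,8$. The *$\kappa$th coordinate* of a word $j\in V_n$ is its subword in the positions congruent to $\kappa$ modulo $8$. Put $g=2^{n/8}$. Each coordinate takes between $g/2$ and $2g$ values.

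A *$\kappa$-line* is obtained by fixing all coordinates except the $\kappa$th. A *$\kappa$-slice* is obtained by fixing only the $\kappa$th. For a partition $\mathcal P$ of $V_n$, write
$$\|a\|_{\mathcal P}=\Big(\sum_{P\in\mathcal P}\|a|_P\|_2^p\Big)^{1/p}.$$
Two words lie in the same $\kappa$-line if and only if they do so after a common letter is appended. The same is true of $\kappa$-slices. This gives (N2) in both of the next two propositions, and (N1) is immediate in both. Put $\theta=|1/2-1/p|$.

**Proposition 6.1.** *Let $2<p<\infty$, and let $\mathcal L_\kappa$ be the partition into $\kappa$-lines. The norms*
$$N_\kappa(a)=g^{-\theta/2}\|a\|_{\mathcal L_\kappa},\qquad N_0(a)=\big(\|a\|_p^p+g^{-\theta p}\|a\|_2^p\big)^{1/p}$$
*form an admissible family with exponent $\theta/16$.*

**Proof.** To prove (N3), put $h=|B|^{1/2}$. Let $B'$ consist of the points of $B$ whose $\kappa$-line contains at most $h$ points of $B$. Then $B''=B\setminus B'$ is covered by at most $h$ of the $\kappa$-lines. Lines of different colours meet in at most one point, so each $\kappa'$-line contains at most $h$ points of $B''$. It follows that $N_\kappa(1_{B'})$ and $N_{\kappa'}(1_{B''})$ are both at most
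$$g^{-\theta/2}\big(|B|h^{p/2-1}\big)^{1/p}=|B|^{1/p}\Big(\frac{|B|}g\Big)^{\theta/2}\le|B|^{1/p}\max\Big\{1,\Big(\frac{|B|}g\Big)^\theta\Big\}\le N_0(1_B).$$

If $L$ is a $\kappa$-line and $\kappa'\ne\kappa$, then $N_0(1_L)\lesssim g^{1/p}$ and $N_{\kappa'}(1_L)\le|L|^{1/p}$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in L}|a_j|\le|L|^{1/2}g^{\theta/2}N_\kappa(a).$$
Take $\alpha_n=g^{1/p}$ and $\beta_n=g^{(1+\theta)/2}$. Then $\alpha_n\beta_n=g^{1-\theta/2}\approx2^{-\theta n/16}|L|$, which proves (N4). $\square$

For $p<2$ we use random partitions. Let $h=\lceil\sqrt g\,\rceil$. Give each value of each coordinate an independent label, uniformly distributed in $\{1,\dots,h\}$. For $\kappa\ne\kappa'$, let $\mathcal P_{\kappa\kappa'}$ be the partition of $V_n$ according to the pair of labels of the coordinates $\kappa$ and $\kappa'$.

**Proposition 6.2.** *Let $1\le p<2$, and let $\mathcal S_\kappa$ be the partition into $\kappa$-slices. The norms*
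$$N_\kappa(a)=\|a\|_{\mathcal S_\kappa},\qquad N_0(a)=\Big(\sum_{\kappa<\kappa'}\mathbb E\,\|a\|_{\mathcal P_{\kappa\kappa'}}^p\Big)^{1/p}$$
*form an admissible family with exponent $\theta/16$.*

**Proof.** Put $q=p/2<1$. Fix $B$ and $\kappa\ne\kappa'$. Among all $\kappa$-slices and $\kappa'$-slices, choose one containing the most points of $B$, and remove those points. Repeat until nothing remains. Let $E_1,E_2,\dots$ be the successive sets removed, and let $m_l=|E_l|$. Let $B'$ be the union of the sets removed from $\kappa$-slices, and let $B''=B\setminus B'$. No slice is chosen twice, so
$$N_\kappa(1_{B'})^p+N_{\kappa'}(1_{B''})^p=\sum_lm_l^q.\tag{5}$$

Order $B$ so that sets removed later come first. For $j\in B$, let $Y_j$ count the points of $B$, up to and including $j$, which lie in the same cell of $\mathcal P_{\kappa\kappa'}$ as $j$.

If $j\in E_l$, these points belong to $F_l=\bigcup_{l'\ge l}E_{l'}$. The set $F_l$ has at most $m_l$ points in each $\kappa$-slice and in each $\kappa'$-slice. In particular, $|F_l|\le2gm_l$. At most $2m_l$ of its points agree with $j$ in coordinate $\kappa$ or $\kappa'$. Each of the others lies in the cell of $j$ with probability $h^{-2}\le1/g$. Hence $\mathbb EY_j\le4m_l$.

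By concavity, $m^q\ge q\sum_{k=1}^mk^{q-1}$. Apply this in each cell, and then apply Jensen's inequality to the convex decreasing function $t\mapsto t^{q-1}$. We get
$$N_0(1_B)^p\ge q\sum_{j\in B}\mathbb EY_j^{q-1}\ge q\sum_lm_l(4m_l)^{q-1}=q\,4^{q-1}\sum_lm_l^q.$$
Together with (5), this proves (N3).

Let $L$ be a $\kappa$-line. For $\kappa'\ne\kappa$ it lies in a single $\kappa'$-slice, so $N_{\kappa'}(1_L)=|L|^{1/2}$. It meets at most $h$ cells of each of the random partitions, so
$$N_0(1_L)^p\lesssim h^{1-q}|L|^q\lesssim g^{(1+q)/2}.$$
Its points lie in distinct $\kappa$-slices, so Hölder's inequality gives $\sum_{j\in L}|a_j|\le|L|^{1-1/p}N_\kappa(a)$. Take $\alpha_n=g^{1/(2p)+1/4}\geq g^{1/2}$ and $\beta_n=g^{1-1/p}$. Again $\alpha_n\beta_n=g^{1-\theta/2}$, and (N4) follows. $\square$

For $c_0$, take $D=\{0,1\}^2$, so that $b=4$, and number the colours $1,\dots,16$. Identify $V_n$ with $(\mathbb Z/2^n\mathbb Z)^2$ so that $jd=2j+d$. The *$\kappa$-lines* are now the level sets of the map
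$$(j_1,j_2)\mapsto j_2-\kappa j_1\pmod{2^n}.$$
Each has $2^n$ points. Lines of different colours $\kappa,\kappa'$ meet in at most $\gcd(\kappa-\kappa',2^n)\le8$ points.

**Proposition 6.3.** *The norms*
$$N_\kappa(a)=\max_{\kappa\text{-lines }L}\ \sum_{j\in L}|a_j|,\qquad N_0(a)=\max_{\kappa\ne\kappa'}\ \min_{a=a'+a''}\big(N_\kappa(a')+N_{\kappa'}(a'')\big)$$
*form an admissible family with exponent $1/2$.*

**Proof.** These are lattice norms satisfying (N1). The points $2j+d$ and $2j'+d$ lie on the same $\kappa$-line if and only if $j$ and $j'$ do, which gives (N2).

For (N3), take a minimizing decomposition $1_B=a'+a''$, and put $B'=\{j\in B:|a'_j|\ge1/2\}$ and $B''=B\setminus B'$. Then $1_{B'}\le2|a'|$ and $1_{B''}\le2|a''|$.

If $L$ is a $\kappa$-line, then $N_{\kappa'}(1_L)\le8$ for $\kappa'\ne\kappa$. Every pair of distinct colours contains one other than $\kappa$, so $N_0(1_L)\le8$ as well. Since $|L|=4^{n/2}$, condition (N4) holds with $\alpha_n=\beta_n=1$ and $\delta=1/2$. $\square$

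**Theorem 6.4.** *Let $Z$ be $c_0$ or $\ell_p$, where $1\le p<\infty$ and $p\ne2$. Then $Z$ contains a closed subspace $X$ with the following properties.*

(i) *$X$ has a bounded Markushevich basis which, for every $0<\tau<1$, admits a uniformly bounded and convergent branch greedy algorithm with weakness parameter $\tau$.*

(ii) *$X$ is not isomorphic to a complemented subspace of any Banach space with a quasi-greedy Markushevich basis. In particular, $X$ has no quasi-greedy basis.*

(iii) *If $Z=c_0$, then $X$ fails $AP_s$ for every $2/3<s\le1$.*

**Proof.** For $Z=\ell_p$, define $X$ by (2) using Proposition 6.1 or 6.2. Every norm involved is a finite $\ell_p$-sum of Euclidean seminorms. Thus $X$ embeds into an $\ell_p$-sum of finite-dimensional Euclidean spaces, and hence into $\ell_p$ by Dvoretzky's theorem.

For $Z=c_0$, use Proposition 6.3 and take $p=\infty$ in (2). Then $X$ embeds into a $c_0$-sum of finite-dimensional spaces, and hence into $c_0$.

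All three assertions are invariant under isomorphisms. Proposition 5.4 gives (i). By Proposition 5.5, $X$ fails $AP_s$ for some $s<1$, so Corollary 4.3 gives (ii). Proposition 5.5 with $\delta=1/2$ gives (iii). $\square$

**Remark 6.5.** The value $p=2$ must be excluded, since closed subspaces of $\ell_2$ have orthonormal bases. The exponent $2/3$ in (iii) is optimal by Grothendieck's theorem. The basis in (i) cannot be a Schauder basis while (ii) holds: if $X$ had a Schauder basis, then $X\oplus\ell_1$ would have a QG basis by [4]. We do not know whether a space with a BQG Schauder basis must itself have a QG basis. Nor do we know whether every BQG basis of a Hilbert space is QG.
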